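# A universal inertial-type algorithm for nonlinear monotone equations of given spectral shape and for split general systems of generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Sigma$ be a compact connected subset of the closed right half-plane that contains $0$, is symmetric about the real axis, and has angular width of bounded variation. It need not be convex. We consider nonlinear operators, either $C^1$ on a Hilbert space or Lipschitz on a Euclidean space, that have a zero and whose Jacobians obey the resolvent bound of a normal operator with spectrum in $\Sigma$. We show that a relative residual $\varepsilon$ can be reached from any starting point with $N^{1+o(1)}$ evaluations, where $N$ is the degree needed by the best polynomial method for *linear* problems with spectrum in $\Sigma$. One inertial-type algorithm does this for all such sets, knowing only $\varepsilon$ and the radius of $\Sigma$. In high dimension, every deterministic method needs at least $N/2-1$ evaluations. For solvable split general systems of generalized equilibrium problems under the usual monotonicity and parameter assumptions, the same algorithm converges strongly and uses at most $\varepsilon^{-1-o(1)}$ evaluations. The exponent drops to $4/5$ when all resolvents and forward steps are proximal maps.

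*2020 Mathematics Subject Classification.* 47H05, 47J25, 65Y20, 90C33.

*Keywords.* split equilibrium problem, monotone operator, inertial algorithm, numerical range, oracle complexity.

## 1. Introduction

Equilibrium problems, which go back to Fan [1] and Blum and Oettli [2], give a common language for minimization problems, variational inequalities and games. Ceng and Yao [3] coupled two of them into a system. Gupta, Jolaoso, Nandal and Chugh [4] then linked two such systems by a linear operator.

To state their problem, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $B:H_1\to H_2$ be bounded and linear. One seeks $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
F_1(x^*,x)+\langle f_1y^*+r_1^{-1}(x^*-y^*),\,x-x^*\rangle\ge0,\\
F_2(y^*,x)+\langle f_2x^*+r_2^{-1}(y^*-x^*),\,x-y^*\rangle\ge0
\end{cases}\qquad(x\in C),\tag{1}
$$

such that $(Bx^*,By^*)$ solves a system of the same form on $Q$, with data $G_i,h_i,s_i$ in place of $F_i,f_i,r_i$. The solution set is denoted by $\Psi$. Special cases include:

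1. the system of [3], when the two systems coincide and $B=I$;
2. a split system of variational inequalities, when $F_i=G_i=0$;
3. the split feasibility problem, when also $f_i=h_i=0$. This case covers the image restoration model in [4].

In [4] the problem is reduced to $x=Kx$ with $K$ nonexpansive. It is solved, jointly with a fixed point problem for a demicontractive mapping, by iterations that use Polyak's inertia [5]. Weak and strong convergence are proved there, while the gain in speed is shown numerically. This raises a question: can one inertial algorithm, written for the general problem, be nearly as fast on each special class as the best method designed for that class?

We study this question for a monotone Lipschitz operator $A$, such as $I-K$. We count the evaluations of $A$ needed to find, from a starting point $x_0$, a point $x$ with

$$\|Ax\|\le\varepsilon\operatorname{dist}(x_0,\operatorname{zer}A).\tag{2}$$

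For gradients of convex functions the answer is about $\varepsilon^{-1/2}$ [6, 7]. For $A=I-K$ with $K$ an arbitrary nonexpansive mapping it is of order $\varepsilon^{-1}$ [8, 9]; see also [10].

For linear equations there is a much finer theory. If the operator is normal with spectrum in $\Sigma$, the cost is governed by

$$N_\Sigma(\varepsilon)=\min\Big\{\deg P:\ P\in\mathbb R[z],\ P(0)=1,\ \max_{z\in\Sigma}|zP(z)|\le\varepsilon\Big\}.$$

See [11], and [12, 13] for the corresponding use of the numerical range. The closest earlier work on nonlinear problems is that of Azizian et al. [14]. They classify games by the shape of the spectrum of the Jacobian and design a momentum method for a known shape. Their accelerated rates for nonlinear problems are local.

In this paper we show that the linear theory gives the *global* complexity of nonlinear equations, up to a subpolynomial factor, and that the shape need not be known. Let $\Sigma$ and $A$ be as in the abstract (Definitions 2.1 and 2.2). Let $L$ be the radius of $\Sigma$, and let $\vartheta(r)$ be the largest argument of a point of $\Sigma$ of modulus $r$. Theorems 3.6 and 3.7 show that the deterministic worst-case complexity of (2) in high dimension is

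$$N_\Sigma(\varepsilon)^{1+o(1)}=\exp\Big((1+o(1))\int_\varepsilon^L\frac{\pi}{2\pi-2\vartheta(r)}\,\frac{dr}{r}\Big)\qquad(L/\varepsilon\to\infty).\tag{3}$$

A single algorithm attains (3). The estimate is uniform over all $\Sigma$ for which the variation of $\vartheta$ is below a fixed bound, and so over all convex $\Sigma$. Theorem 3.8 applies the algorithm to the split system. We treat the system itself, without the additional demicontractive mapping.

The proof measures an angle of $A$ at each scale and exploits it through an inequality obtained from a periodic Schwarz–Christoffel map. Several of its tools are borrowed.

- Angle conditions for monotone operators are studied in [15], and for products of linear projections in [16].
- Frequency multipliers and the continuation argument in Lemma 3.3 come from control theory [17, 18]. They were applied to optimization methods in [19].
- The inertial weights are those of fractional convolution quadrature [20].
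- Relative error tests and accelerated outer proximal loops follow [21, 22].
- The lower bound combines Carleman's method [23] with Nemirovsky's rotation argument [7]. For a corner, the polynomial inequality behind it is due to Szegő [24].

## 2. Preliminaries

Let $H$ be a real Hilbert space. Linear operators are extended to the complexification $H_{\mathbb C}$, whose inner product is linear in the first variable. The numerical range of $D$ is $\{\langle D\zeta,\zeta\rangle:\zeta\in H_{\mathbb C},\ \|\zeta\|=1\}$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. For $0\le\theta\le\pi/2$ put

$$\mathbb S_\theta=\{re^{i\omega}:r\ge0,\ |\omega|\le\theta\},\qquad p(\theta)=\frac{\pi}{2\pi-2\theta}.$$

The function $p$ increases from $1/2$ to $1$ and is $1$-Lipschitz.

**Definition 2.1.** A set $\Sigma\subset\mathbb S_{\pi/2}$ is *admissible* if it is compact, connected, symmetric about $\mathbb R$, contains $0$, and has radius $L=\max_\Sigma|z|>0$. Its *angular width* is

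$$\vartheta(r)=\max\{|\arg z|:z\in\Sigma,\ |z|=r\}\quad(0<r\le L),\qquad\vartheta(r)=0\quad(r>L).$$

We write $V$ for the total variation of $\vartheta$ on $(0,\infty)$, and set

$$\Phi_\Sigma(\varepsilon)=\exp\int_\varepsilon^Lp(\vartheta(r))\,\frac{dr}r .$$

If $\Sigma$ is convex, or only star-shaped about $0$, then $\vartheta$ is nonincreasing and $V\le\pi/2$.

**Definition 2.2.** Suppose that $A:H\to H$ is $C^1$, or that $A$ is Lipschitz and $\dim H<\infty$. We say that $A$ has *spectral shape* $\Sigma$ if $D=A'(x)$ satisfies

$$\|D\zeta-w\zeta\|\ge\operatorname{dist}(w,\Sigma)\,\|\zeta\|\qquad(w\in\mathbb C,\ \zeta\in H_{\mathbb C})\tag{4}$$

for every $x$ in the first case, and for almost every $x$ in the second.

Condition (4) holds if $D$ is normal with spectrum in $\Sigma$. It also holds if the numerical range of $D$ lies in $\Sigma$. No relation between Jacobians at different points is assumed.

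**Lemma 2.3.** *Let $D$ satisfy (4), and let $c_2\ge0$, $c_1\in\mathbb C$, $c_0\in\mathbb R$. If $c_2|z|^2+\operatorname{Re}(c_1z)+c_0\ge0$ on $\Sigma$, then*

$$c_2\|D\zeta\|^2+\operatorname{Re}(c_1\langle D\zeta,\zeta\rangle)+c_0\|\zeta\|^2\ge0\qquad(\zeta\in H_{\mathbb C}).$$

*Proof.* For $c_2>0$, complete the square and use (4) with $w=-\bar c_1/(2c_2)$. The case $c_2=0$ is a limit of this one. □

Taking $c_2=0$ shows that the numerical range of $D$ lies in the convex hull of $\Sigma$. Thus, for convex $\Sigma$, condition (4) says exactly that the numerical range lies in $\Sigma$. The norm is at most twice the numerical radius, so an operator of admissible shape is monotone and $2L$-Lipschitz.

**Definition 2.4.** A Lipschitz map $Y:H\to H$ is *$\theta$-sectorial* if, for every $x\in H$ and every finite-dimensional subspace $E$, the Jacobian of the section $e\mapsto P_EY(x+e)$ has numerical range in $\mathbb S_\theta$ for almost every $e\in E$.

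For monotone Lipschitz $A$ and $\mu,\nu>0$, the *local angle* $\theta_A(\mu,\nu)$ is the least $\theta$ for which

$$Y_{\mu,\nu}=I-\big(I+\nu^{-1}(A+\mu I)\big)^{-1}$$

is $\theta$-sectorial.

The map $Y_{\mu,\nu}$ is firmly nonexpansive [25], so $\theta_A(\mu,\nu)\le\pi/2$. Adding a constant vector to $A$ only translates the graph of $Y_{\mu,\nu}$ and leaves the angle unchanged.

**Lemma 2.5.** *Let $A$ be monotone and Lipschitz. Each of the following implies $\theta_A(\mu,\nu)\le\theta$.*

1. *$A$ is $C^1$, or $\dim H<\infty$, and all (respectively almost all) Jacobians $D$ of $A$ satisfy*
$$\langle(D+\mu)\zeta,\zeta\rangle+\nu^{-1}\|(D+\mu)\zeta\|^2\in\mathbb S_\theta\qquad(\zeta\in H_{\mathbb C}).\tag{5}$$
2. *$A$ is the pointwise limit of a net of monotone Lipschitz maps $A_k$ with $\theta_{A_k}(\mu,\nu)\le\theta$.*

*Proof.* The matrices with numerical range in $\mathbb S_\theta$ form a closed convex set. If nonexpansive maps converge pointwise, their sections converge locally uniformly, and the Jacobians of the sections converge as distributions. Hence sectoriality passes to such limits. By mollification, in finite dimension it is enough to check it almost everywhere on $H$.

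Put $\tilde A=(A+\mu I)/\nu$. In case 1, the map $I+\tilde A$ is a $C^1$ diffeomorphism, or a bi-Lipschitz bijection that preserves null sets. With $\tilde D=(D+\mu)/\nu$, the corresponding Jacobian of $Y_{\mu,\nu}$ sends $\zeta+\tilde D\zeta$ to $\tilde D\zeta$. The number in (5) is $\nu\langle\tilde D\zeta,\zeta+\tilde D\zeta\rangle$, which proves the claim.

In case 2, let $z=(I+\tilde A)^{-1}u$. Then $\|(I+\tilde A_k)^{-1}u-z\|\le\|\tilde A_kz-\tilde Az\|\to0$, and the first paragraph applies. □

**Lemma 2.6** ([25, Chapter 23])**.** *Let $A$ be maximally monotone with $\operatorname{zer}A\ne\emptyset$, and let $\bar x_t=(I+A/t)^{-1}x_0$. Then $\|\bar x_t-x_0\|\le\operatorname{dist}(x_0,\operatorname{zer}A)$, and $\bar x_t\to P_{\operatorname{zer}A}x_0$ strongly as $t\downarrow0$.*

For the split system we keep the assumptions of [4].

**(H)** Each bifunction vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. The maps $f_i:H_1\to H_1$ and $h_i:H_2\to H_2$ are $\beta_i$- and $\rho_i$-inverse strongly monotone. The parameters satisfy $0<r_i<2\beta_i$, $0<s_i<2\rho_i$ and $0<\gamma<\|B\|^{-2}$.

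With $T_r^F$ denoting the resolvent of a bifunction, set $S_i=T_{r_i}^{F_i}(I-r_if_i)$, $S_i'=T_{s_i}^{G_i}(I-s_ih_i)$, $K_C=S_1S_2$, $K_Q=S_1'S_2'$ and

$$K=K_C\big(I-\gamma B^*(I-K_Q)B\big).\tag{6}$$

**Lemma 2.7.** *Assume (H) and $\Psi\neq\emptyset$. Then $K$ is nonexpansive and $\Psi=\{(x,S_2x):x\in\operatorname{Fix}K\}$.*

*Proof.* We use Lemmas 2.9, 2.11, 2.12 and 3.1 of [4] and their proofs. They show that $S_i,S_i',K$ are averaged, that the two systems read $x=S_1y$, $y=S_2x$ and $u=S_1'v$, $v=S_2'u$, and that $\operatorname{Fix}K=\operatorname{Fix}K_C\cap B^{-1}(\operatorname{Fix}K_Q)$.

It remains to check that $BS_2x=S_2'Bx$ on $\operatorname{Fix}K$. The averaged map $S_2$ preserves distances on $\operatorname{Fix}K_C$, so $S_2-I$ is constant there. Likewise $S_2'-I$ is constant on $\operatorname{Fix}K_Q$. Hence $BS_2-S_2'B$ is constant on $\operatorname{Fix}K$, and the constant is $0$ because $\Psi\ne\emptyset$. □

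## 3. Main Results

We begin with an inequality that plays the role of cyclic monotonicity when there is no potential. For a sequence $u$ we write $\hat u(\omega)=\sum_nu_ne^{-in\omega}$.

**Lemma 3.1.** *For each $\varphi\in[0,\pi/2)$ there is a smooth function $\chi:[0,\pi]\to\mathbb R$ with*

$$\chi(0)=\varphi,\qquad\chi(\pi)=0,\qquad|\chi'|\le\tfrac12,\qquad\chi\equiv0\ \text{ if }\varphi=0,$$

*that has the following property. Put $\Pi(\pm\omega)=2\sin(\omega/2)e^{\pm i\chi(\omega)}$ for $0\le\omega\le\pi$. If $Y$ is $(\pi/2-\varphi)$-sectorial, $Y(0)=0$, $u\in\ell^2(\mathbb Z;H)$ and $a_n=Yu_n$, then*

$$\operatorname{Re}\int_{-\pi}^{\pi}\langle\Pi\hat u,\hat a\rangle\,d\omega\ge0.\tag{7}$$

*Proof.* **Step 1: the function $\chi$.** On the upper half-plane let

$$w(z)=(\sin\pi z)^{-1/2-\varphi/\pi}(\cos\pi z)^{-1/2+\varphi/\pi},$$

with the branch that is positive on $(0,\frac12)$. Its boundary singularities are integrable. It satisfies $w(z+1)=-w(z)$, and $|w(z)|=O(e^{-\pi\operatorname{Im}z})$ for $\operatorname{Im}z\ge1$. On the real line $|w|$ is even, and

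$$iw=(-1)^ni|w|\ \text{ on }(n,n+\tfrac12),\qquad iw=(-1)^ne^{-i\varphi}|w|\ \text{ on }(n-\tfrac12,n).\tag{8}$$

For $0\le k\le\pi$ define

$$\mathcal I(k)=\int_0^{1/2}|w(t)|e^{ikt}\,dt,\qquad\chi(\pi-k)=\frac k2-2\arg\mathcal I(k).$$

Here $\operatorname{Re}\mathcal I>0$, and $\chi(\pi)=0$. Moreover,

$$\frac{d}{dk}\arg\mathcal I(k)=\frac{\iint t\,|w(t)w(s)|\cos k(t-s)\,ds\,dt}{\iint|w(t)w(s)|\cos k(t-s)\,ds\,dt}\in[0,\tfrac12],$$

because the cosine is nonnegative on $[0,\frac12]^2$. Thus $|\chi'|\le\frac12$.

The function $w(z)e^{i\pi z}$ has period $1$ and decays as $\operatorname{Im}z\to\infty$, so its integral over $[-\frac12,\frac12]$ vanishes. By (8), this says $i\mathcal I(\pi)+e^{-i\varphi}\overline{\mathcal I(\pi)}=0$. Hence $e^{i\chi(0)}=e^{i\varphi}$, and $\chi(0)=\varphi$ since $|\chi(0)|\le\pi/2$. If $\varphi=0$, then $|w|$ is symmetric about $\frac14$, and so $\chi\equiv0$.

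**Step 2: a holomorphic interpolant.** Let $(u_n)$ have period $N$, and let $E$ be its span. Up to a constant, $u_n$ is a finite sum of terms $\operatorname{Re}(c_\omega e^{in\omega})$ with $\omega\in(0,\pi]\cap\frac{2\pi}N\mathbb Z$. Let $h$ be the entire function whose values on $\mathbb R$ are

$$h(t)=\sum_\omega\operatorname{Re}\Big(\frac{(1-e^{-i\omega})c_\omega}{\cos\varphi\;\mathcal I(\pi-\omega)}\,e^{-i(\pi-\omega)t}\Big)\in E.$$

Let $f$ be a primitive of $iwh$ on the upper half-plane. Its derivative has period $N$ and decays exponentially as $\operatorname{Im}z\to\infty$. Therefore $f$ is bounded, has period $N$, and is continuous up to $\mathbb R$.

Put $U=\operatorname{Re}f$ and $W=\operatorname{Im}(e^{i\varphi}f)$. By (8), $U$ is constant on $[n,n+\frac12]$ and $W$ is constant on $[n-\frac12,n]$. On the complementary intervals, each has derivative $(-1)^n\cos\varphi\,|w|h$.

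Integrating, we find that the increment of $U$ over $[n-\frac12,n]$ is $u_n-u_{n-1}$. We choose the primitive so that $U=u_n$ on $[n,n+\frac12]$. The increment of $W$ over this interval is

$$\Delta_n=\sum_\omega\operatorname{Re}\Big((1-e^{-i\omega})\frac{\overline{\mathcal I(\pi-\omega)}}{\mathcal I(\pi-\omega)}\,c_\omega e^{in\omega}\Big)=\sum_\omega\operatorname{Re}\big(\Pi(\omega)c_\omega e^{in\omega}\big).$$

**Step 3: Green's formula.** Let $\tilde Y$ be a mollification of $P_EY|_E$. All its Jacobians have numerical range in $\mathbb S_{\pi/2-\varphi}$. Write $z=x+iy$ and $\xi=U_x+iU_y$. The Cauchy–Riemann equations give

$$\langle\partial_x\tilde Y(U),W_y\rangle-\langle\partial_y\tilde Y(U),W_x\rangle=\operatorname{Re}\big(e^{i\varphi}\langle\tilde Y'(U)\xi,\xi\rangle\big)\ge0.$$

Apply Green's formula to the form $\langle\tilde Y(U),dW\rangle$ on $[0,N]\times[\eta,1/\eta]$, and let $\eta\downarrow0$. The vertical sides cancel and the contribution of the top side tends to $0$. On the bottom side, $f$ converges uniformly and $f'$ converges in $L^1$. After removing the mollification we obtain

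$$\sum_{n=0}^{N-1}\langle Yu_n,\Delta_n\rangle\ge0.$$

Apply this to the $N$-periodization of a finitely supported sequence. By Parseval's identity, the sum is $1/(2\pi)$ times a Riemann sum of (7). Letting $N\to\infty$ proves (7) for finitely supported sequences. The general case follows because $Y$ is Lipschitz and $\Pi$ is bounded. □

We now state the algorithm. It assumes only that $A$ is monotone and $2L$-Lipschitz.

**Algorithm 3.2.** The input is $x_0\in H$, $L>0$ and $0<\varepsilon\le L/16$. Put

$$\Lambda=\frac L\varepsilon,\quad\tau=\sqrt{\ln\Lambda\,\ln\ln\Lambda},\quad\ell=\max\{32,\lceil\tau\rceil\},\quad M=2^\ell,\quad\delta=M^{-4},\quad\lambda=4M-3.$$

Let $t_j=\frac\varepsilon2M^{J-j}$, where $J$ is the least integer for which $t_0\ge2LM^4$. Let $\mu_j=t_j/2$ and $\nu_j=(2M-1)t_j$.

The *orders* are the $\ell$ numbers $\alpha=1-\frac1\ell,\ 1,\ 1+\frac1\ell,\dots,\ 2-\frac2\ell$. For each order, define $\kappa=\lambda^{-1/\alpha}$ and weights $g_n$ by

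$$\sum_{n\ge0}g_nz^n=\big(1-(1-\kappa)z\big)^{-\alpha}.$$

Thus $g_n>0$, $g_0=1$ and $\sum_n g_n=\lambda$.

The procedure $\mathrm{Solve}_j(b,y)$ looks for a point $z$ with

$$\|Az+t_jz-b\|\le\delta t_j\|z-y\|.\tag{9}$$

- For $j=0$ it returns $z=(b-Ay)/t_0$.
- For $j\ge1$ it sets $\tilde Az=(Az+\mu_j(z+y)-b)/\nu_j$. For each order it generates a sequence from $z_{-1}=y$ by

$$
\begin{cases}
y_n=y-\sum_{k=0}^{n-1}g_{n-k}\,\tilde Az_k,\\[2pt]
z_n=\mathrm{Solve}_{j-1}\big(b-\mu_jy+\tfrac12\nu_jy_n,\ z_{n-1}\big).
\end{cases}\tag{10}
$$

  The $\ell$ sequences are advanced in turn, one step each. The first $z_n$ that satisfies (9) is returned.

The output is $x^\varepsilon=\mathrm{Solve}_J(t_Jx_0,x_0)$.

The first line of (10) is an inertial extrapolation of fractional order. Order $2$ would correspond to ordinary two-step inertia. Sequences with an unsuitable order may diverge, but this does no harm, because the bound on the cost of each call will not depend on its arguments.

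**Lemma 3.3.** *Let $Y$ be firmly nonexpansive and $\theta$-sectorial, with $Y(0)=0$. Let $\alpha$ be an order with $\alpha\le1/p(\theta)-1/\ell$. Put*

$$\sigma=\frac{\kappa}{200\ell^2},\qquad q=1-\sigma,\qquad|u|_n^2=\sum_{k=0}^nq^{-2k}\|u_k\|^2 .$$

*If $u_n+\sum_{k=0}^ng_{n-k}Yu_k=v_n$ for all $n\ge0$, then $|u|_n\le17M^3|v|_n$ for all $n$.*

*Proof.* Put $\varrho=(1-\kappa)/q$ and $c=\kappa/(20\ell)$. The definitions give

$$\kappa^{-1}\le16M,\qquad1-\varrho\ge\frac\kappa2,\qquad\sum_ng_nq^{-n}=(1-\varrho)^{-\alpha}\le4\lambda\le16M.\tag{11}$$

In particular, convolution with $g$ has norm at most $16M$ for each $|\cdot|_n$.

We use Lemma 3.1 with $\varphi=\frac\pi2(\alpha-1+\frac1\ell)$. Then $\theta\le\frac\pi2-\varphi$ and $0\le\varphi\le\frac\pi2-\frac\pi{2\ell}$.

**Step 1: a weighted form of (7).** The function $\Pi$ is $1$-Lipschitz on the circle, so $\Pi(\omega)=\sum_n\pi_ne^{-in\omega}$ with $\sum|\pi_n|<\infty$. Let $\Pi_q(\omega)=\sum_nq^{|n|}\pi_ne^{-in\omega}$ be its Poisson integral. Estimating the Poisson kernel gives

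$$|\Pi_q-\Pi|\le\frac1\pi\int_0^\pi\frac{2\sigma s\,ds}{\sigma^2+2s^2/\pi^2}\le\pi\sigma\ln\frac2\sigma\le\frac c2.\tag{12}$$

The last step uses $2/\sigma\le6400M\ell^2$ and $\ell\ge32$.

Let $|u|_\infty<\infty$, set $u_n=0$ for $n<0$, and put $a_n=Yu_n$. Apply (7) to the sequence $(u_n\mathbf 1_{n\ge m})_n$, multiply by $(1-q^2)q^{-2m}$, and sum over $m\in\mathbb Z$. The coefficient of $\pi_{n-k}\langle u_k,a_n\rangle$ becomes $q^{-2\min(n,k)}=q^{|n-k|}q^{-n}q^{-k}$. So, with $X_n=q^{-n}u_n$ and $Z_n=q^{-n}a_n$, we have $\operatorname{Re}\int\langle\Pi_q\hat X,\hat Z\rangle\ge0$.

Firm nonexpansiveness gives $\langle u_n,a_n\rangle\ge\|a_n\|^2$. Hence

$$c|a|_\infty^2\le\frac1{2\pi}\operatorname{Re}\int_{-\pi}^\pi\langle(\Pi_q+c)\hat X,\hat Z\rangle\,d\omega.\tag{13}$$

**Step 2: the phase condition.** We claim that

$$\operatorname{Re}\big[(\Pi_q(\omega)+c)(1-\varrho e^{-i\omega})^{-\alpha}\big]\ge0.\tag{14}$$

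By symmetry, let $0\le\omega\le\pi$. The angle $\psi=\arg(1-\varrho e^{-i\omega})$ satisfies $0\le\psi\le\min\{(\pi-\omega)/2,\ 2\omega/\kappa\}$. By Lemma 3.1,

$$\chi-\alpha\psi\le\min\Big\{\varphi+\frac\omega2,\frac{\pi-\omega}2\Big\}\le\frac\pi2-\frac\pi{4\ell}.$$

If $\alpha\ge1$, then also

$$\chi-\alpha\psi\ge\varphi-\frac\omega2-\alpha\,\frac{\pi-\omega}2\ge-\frac\pi2+\frac\pi{2\ell}.$$

The same final lower bound holds for $\alpha=1-1/\ell$, since then $\chi\equiv0$. Consequently $\operatorname{Re}(\Pi e^{-i\alpha\psi})\ge\omega/(\pi\ell)$.

If $\omega\le\kappa/4$, then $\cos\alpha\psi\ge\cos1>\frac12$. If $\omega\ge\kappa/4$, then $\omega/(\pi\ell)\ge3c/2$. In both cases $\operatorname{Re}((\Pi+c)e^{-i\alpha\psi})\ge c/2$, and (12) gives (14).

**Step 3: continuation.** For $s\in[0,1]$ consider the system

$$u+s\,g*a=v,\qquad a_n=Yu_n.$$

It has a unique solution, which depends causally on $v$, because $I+sY$ is bijective.

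Suppose first that $|u|_\infty$ and $|v|_\infty$ are finite. Substitute the equation into (13). By (14), the convolution term contributes a nonpositive amount. Since $|\Pi_q+c|\le3$, we get

$$|a|_\infty\le(3/c)|v|_\infty\le M^2|v|_\infty.\tag{15}$$

Call $s$ *good* if $|a|_n\le M^2|v|_n$ for all $v$ and $n$. The value $0$ is good. Let $s$ be good, let $s'\in[0,1]$ satisfy $|s'-s|\le1/(32M^3)$, and let $|v|_\infty<\infty$. The solution for $s'$ solves the system for $s$ with input $v-(s'-s)g*a$. Hence $|a|_n\le M^2|v|_\infty+\frac12|a|_n$ for every $n$.

Thus $|a|_\infty$ and $|u|_\infty$ are finite, and (15) applies. Truncating the input shows that $s'$ is good. After finitely many such steps, $s=1$ is good, and then $|u|_n\le(1+16M^3)|v|_n$. □

**Lemma 3.4.** *Let $A$ be monotone and $2L$-Lipschitz, and put $\theta_j=\theta_A(\mu_j,\nu_j)$. For all $b,y$, the procedure $\mathrm{Solve}_j(b,y)$ terminates with a point satisfying (9). For $j\ge1$ it makes $O(\ell^4M^{p(\theta_j)})$ calls to $\mathrm{Solve}_{j-1}$.*

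*Proof.* For $j=0$, the left side of (9) is $\|Az-Ay\|\le2L\|z-y\|\le\delta t_0\|z-y\|$.

Let $j\ge1$, and assume the claim for $j-1$. We follow the sequence with the largest order $\alpha\le1/p(\theta_j)-1/\ell$. This order is at least $1/p(\theta_j)-2/\ell$, so

$$\kappa^{-1}\le(4M)^{p(\theta_j)+4/\ell}=O(M^{p(\theta_j)}).\tag{16}$$

The parameters satisfy $\nu_j/(\lambda+1)=\mu_j$ and $\mu_j+\nu_j/2=t_{j-1}$. The first identity gives

$$Az+t_jz-b=\nu_j\Big(\tilde Az+\frac{z-y}{\lambda+1}\Big).\tag{17}$$

The second, together with (9) at level $j-1$, gives

$$z_n+2\tilde Az_n=y_n+e_n,\qquad\|e_n\|\le2\delta\|z_n-z_{n-1}\|.\tag{18}$$

Let $z^*$ be the solution of $Az^*+t_jz^*=b$. Put $d=\|y-z^*\|$ and $a^*=\tilde Az^*=(y-z^*)/(\lambda+1)$. Define

$$a_n=\tilde Az_n-a^*,\qquad u_n=z_n-z^*+a_n.$$

Then $a_n=Yu_n$, where the graph of $Y$ is a translate of the graph of $Y_{\mu_j,\nu_j}$ and $Y(0)=0$. By monotonicity, both $\|a_n\|$ and $\|z_n-z^*\|$ are at most $\|u_n\|$.

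Equations (10) and (18) become

$$u+g*a=e+v,\qquad v_n=a^*\sum_{k>n}g_k .$$

By (11) and (18),

$$|v|_\infty\le\frac{\|a^*\|}\sigma\sum_kg_kq^{-k}\le\frac{4d}\sigma\le M^2d,\qquad|e|_n\le6\delta|u|_n+2\delta d.$$

Lemma 3.3 now yields $|u|_n\le17M^3(M^2+1)d+\frac{102}M|u|_n$. Hence $\|u_n\|\le M^6q^nd$.

For $n\ge12\sigma^{-1}\ln M$ we therefore have $\|u_n\|\le M^{-6}d$ and $\|z_n-y\|\ge d/2$. By (17),

$$\|Az_n+t_jz_n-b\|\le2Mt_j\|u_n\|\le\delta t_j\|z_n-y\|.$$

So this sequence passes the test within $O(\ell^3/\kappa)$ steps. There are $\ell$ sequences, and (16) completes the proof. □

**Theorem 3.5.** *Let $A$ be monotone and $2L$-Lipschitz on a real Hilbert space, with $\operatorname{zer}A\neq\emptyset$. The output $x^\varepsilon$ of Algorithm 3.2 satisfies (2), and $x^\varepsilon\to P_{\operatorname{zer}A}x_0$ strongly as $\varepsilon\downarrow0$. The number of evaluations of $A$ is at most*

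$$e^{O(\tau)}\prod_{j=1}^JM^{p(\theta_j)}\le\Lambda\,e^{O(\tau)}.\tag{19}$$

*Proof.* Put $t=\varepsilon/2$ and $R=\operatorname{dist}(x_0,\operatorname{zer}A)$. By (9),

$$\|Ax^\varepsilon+t(x^\varepsilon-x_0)\|\le\delta t\|x^\varepsilon-x_0\|.$$

Strong monotonicity of $A+tI$ gives $\|x^\varepsilon-\bar x_t\|\le\delta\|x^\varepsilon-x_0\|$. By Lemma 2.6, $\|x^\varepsilon-x_0\|\le R/(1-\delta)$. Hence $\|Ax^\varepsilon\|\le\frac{1+\delta}{1-\delta}tR\le\varepsilon R$. Since $\delta\to0$ as $\varepsilon\downarrow0$, Lemma 2.6 also gives the strong convergence.

Level $0$ uses one evaluation, and each inner call is followed by one more. By Lemma 3.4, the total is at most $O(\ell^4)^J\prod_jM^{p(\theta_j)}$. We have $M^J<4\Lambda M^5$ and $\tau\le\ell=O(\tau)$. It follows that $J\ln\ell=O(\tau)$, which proves (19). □

The next two theorems are our main result.

**Theorem 3.6.** *Let $\Sigma$ be admissible, with radius $L$ and $V<\infty$. Let $A$ have spectral shape $\Sigma$ in the sense of Definition 2.2, with $\operatorname{zer}A\ne\emptyset$. For every $x_0$ and $0<\varepsilon\le L/16$, Algorithm 3.2 achieves (2) with at most*

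$$\Phi_\Sigma(\varepsilon)\,\exp\Big(O\big((1+V)\sqrt{\ln\Lambda\,\ln\ln\Lambda}\,\big)\Big)$$

*evaluations of $A$. The implied constant is absolute.*

*Proof.* Fix $j$. Write $\mu=\mu_j$, $\nu=\nu_j$ and $I_j=[t_j/M,\ M^2t_j]$. For $z\in\Sigma$ consider

$$z^\sharp=z+\mu+|z+\mu|^2/\nu.$$

We always have $|\arg z^\sharp|\le\vartheta(|z|)$ for $z\neq0$. If $|z|<t_j/M$, then $|\arg z^\sharp|\le|z|/\mu\le2/M$. If $|z|>M^2t_j$, then $|\arg z^\sharp|\le\nu/|z|\le2/M$. Thus $z^\sharp\in\mathbb S_\theta$ for all $z\in\Sigma$, where

$$\theta=\max\Big\{2/M,\ \sup_{I_j}\vartheta\Big\}.$$

The two inequalities $\sin\theta\operatorname{Re}z^\sharp\pm\cos\theta\operatorname{Im}z^\sharp\ge0$ have the form required in Lemma 2.3. That lemma gives (5), and Lemma 2.5 gives $\theta_j\le\theta$.

Let $V_j$ be the variation of $\vartheta$ on $I_j$, so that $\sum_jV_j\le3V$. For $r\in[t_j,t_{j-1}]$ we have $p(\theta_j)\le p(\vartheta(r))+V_j+2/M$. Integrating against $dr/r$ and summing over $j$ gives

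$$\sum_{j=1}^Jp(\theta_j)\ln M\le\int_{\varepsilon/2}^{t_0}p(\vartheta(r))\frac{dr}r+\Big(3V+\frac{2J}M\Big)\ln M.$$

Since $t_0<2LM^5$, the right side is at most $\ln\Phi_\Sigma(\varepsilon)+O((1+V)\tau)$. Now apply (19). □

**Theorem 3.7.** *Let $\Sigma$ be admissible with radius $L$, and let $0<\varepsilon\le L/16$.*

1. *There is an absolute constant $c>0$ such that $N_\Sigma(\varepsilon)\ge c\,\Phi_\Sigma(\varepsilon)$.*
2. *Let $H$ have infinite or sufficiently large finite dimension. Consider a deterministic method that may know $\Sigma$ but accesses $A$ only through evaluations. Suppose it achieves (2) for every affine $A$ that has a zero and whose linear part is normal with spectrum in $\Sigma$. Then it uses at least $N_\Sigma(\varepsilon)/2-1$ evaluations in the worst case.*

*Proof.* (1) Let $P$ have degree at most $n$, with $|P|\le1$ on $\Sigma$. The function $u=\ln^+|P|$ is subharmonic, locally Lipschitz, and zero on $\Sigma$.

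A continuum of diameter at least $L$ has logarithmic capacity at least $L/4$ [26, Chapter 5]. The Green function of $\Sigma$ with pole at infinity is therefore at most $\ln(3L)-\ln(L/4)=\ln12$ on $|z|\le2L$. The Bernstein–Walsh inequality bounds $u$ by $n$ times this Green function [26, Chapter 5]. So $u\le n\ln12$ on that disc.

Let $\mathcal D(s)=\int_{|z|<s}|\nabla u|^2$. Testing subharmonicity against $u$ times radial cutoffs gives $\mathcal D(L)=O(n^2)$ and, for almost every $s$,

$$\mathcal D(s)\le\int_{|z|=s}u\,|\partial_ru|.$$

For $s\le L$, the function $u$ vanishes at $se^{\pm i\vartheta(s)}$. These points cut the circle into arcs of length at most $\pi s/p(\vartheta(s))$. Wirtinger's inequality on the arcs gives

$$\mathcal D(s)\le\frac{s}{2p(\vartheta(s))}\,\mathcal D'(s),\qquad\text{and hence}\qquad\mathcal D(s)\le\mathcal D(L)\,\Phi_\Sigma(s)^{-2}.$$

Let $r\le L/2$. Since $u$ has a zero on each circle $|z|=s\le L$, the maximum principle and the Cauchy–Schwarz inequality give $\max_{|z|\le r}u^2\le2\pi s\,\mathcal D'(s)$ for almost every $s\in[r,2r]$. Integrating against $ds/s$, we obtain

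$$\max_{|z|\le r}u=O\big(n/\Phi_\Sigma(2r)\big).\tag{20}$$

Now take $P(z)=zP_0(z)/\varepsilon$, where $P_0$ attains $N_\Sigma(\varepsilon)\ge1$, and take $r=3\varepsilon$. Since $P'(0)=1/\varepsilon$, Cauchy's estimate shows that the left side of (20) is at least $\ln3$. Also $\Phi_\Sigma(6\varepsilon)\ge\Phi_\Sigma(\varepsilon)/6$. This proves (1).

(2) We may take $x_0=0$. Suppose the method uses $k$ evaluations, with $n=2k+2<N_\Sigma(\varepsilon)$. By the minimax theorem and Carathéodory's theorem, there are finitely many points $z_l\in\Sigma$ and weights $m_l>0$ with $\sum m_l=1$ such that

$$\sum_lm_l|z_lP(z_l)|^2>\varepsilon^2\qquad(P\in\mathbb R[z],\ \deg P\le n,\ P(0)=1).\tag{21}$$

Let $D$ act as multiplication by $z_l$ on mutually orthogonal copies of $\mathbb C=\mathbb R^2$ in $H$, and as zero on their orthogonal complement. Put $x^*=(\sqrt{m_l})_l$, $b=Dx^*$ and

$$\mathcal K_j=\operatorname{span}\{b,Db,\dots,D^{j-1}b\}.$$

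By (21), $\|Dx-b\|>\varepsilon$ on $\mathcal K_n$. The spaces $\mathcal K_1,\dots,\mathcal K_n$ increase strictly. Otherwise a nonzero real polynomial of degree less than $n$ would vanish at all nonzero $z_l$. Dividing it by a power of $z$ and normalizing would contradict (21).

For orthogonal $U$ with $Ub=b$, let $A_Ux=UDU^*x-b$. This operator is in the stated class and has the zero $Ux^*$ of norm $1$. Regard the output of the method as query number $k+1$.

We construct $U_j$, starting with $U_0=I$, so that the first $j$ queries to $A_{U_j}$ lie in $U_j\mathcal K_{2j}$. The answers to these queries depend only on the restriction of $U_j$ to $\mathcal K_{2j+1}$. We may therefore alter $U_j$ on $\mathcal K_{2j+1}^\perp$ without changing the next query. We do so in such a way that this query lies in $U_{j+1}\mathcal K_{2j+2}$.

For $U=U_{k+1}$, the output lies in $U\mathcal K_n$ and has residual greater than $\varepsilon$. This contradicts (2). □

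We have $\Phi_\Sigma(\varepsilon)\ge\Lambda^{1/2}$ and $\tau=o(\ln\Lambda)$. Theorems 3.6 and 3.7 therefore prove (3), uniformly for bounded $V$.

We return to the split system. By a *proximal map* we mean a nonexpansive gradient of a convex function. Examples are projections and the resolvents of bifunctions $\phi(y)-\phi(x)$ with $\phi$ convex and lower semicontinuous. So is $I-rf$, when $f$ is a $\beta$-inverse strongly monotone gradient and $0<r\le\beta$.

**Theorem 3.8.** *Apply Algorithm 3.2 to $A=I-K$ with $L=1$.*

1. *Assume (H) and $\Psi\ne\emptyset$. Then $\|x^\varepsilon-Kx^\varepsilon\|\le\varepsilon\operatorname{dist}(x_0,\operatorname{Fix}K)$, at a cost of at most $\varepsilon^{-1}e^{O(\tau)}$ evaluations of $K$. As $\varepsilon\downarrow0$, the pair $(x^\varepsilon,S_2x^\varepsilon)$ converges strongly to the point of $\Psi$ whose first component is nearest to $x_0$.*
2. *Let $K$ be any map of the form (6) with a fixed point, where $0<\gamma\le\|B\|^{-2}$ and each of $K_C,K_Q$ is a product of $m$ proximal maps. Then the cost of reaching the same residual is at most $\varepsilon^{-m/(m+1)}e^{O_m(\tau)}$.*
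3. *For the class in (2), in high dimension, no deterministic method that only evaluates $K$ has a smaller exponent than $m/(m+1)$.*

*Proof.* Part (1) follows from Lemma 2.7 and Theorem 3.5.

(2) Suppose first that the proximal maps are $C^1$. Their Jacobians are self-adjoint and lie between $0$ and $I$.

For such operators $R_1,\dots,R_m$ and a vector $\zeta_0$, put $\zeta_l=R_l\zeta_{l-1}$, $d_l=\zeta_{l-1}-\zeta_l$ and $d=\sum_ld_l$. The number $\langle d_l,\zeta_{l-1}\rangle$ is real and at least $\|d_l\|^2$. Also

$$\langle d,\zeta_0\rangle=\sum_l\langle d_l,\zeta_{l-1}\rangle+\sum_{k<l}\langle d_l,d_k\rangle.$$

The $m\times m$ matrix $(\operatorname{sgn}(l-k))$ is skew-circulant, with eigenvalues $i\cot\frac{(2k-1)\pi}{2m}$ for $k=1,\dots,m$. Hence

$$\operatorname{Re}\langle d,\zeta_0\rangle\ge\tfrac12\|d\|^2+\tfrac12\sum_l\|d_l\|^2,\qquad|\operatorname{Im}\langle d,\zeta_0\rangle|\le\tfrac12\cot\tfrac\pi{2m}\sum_l\|d_l\|^2.\tag{22}$$

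Let $D$ be a Jacobian of $I-K$, and fix $\zeta$. Run this construction for the factors of $K_Q$, starting from $B\zeta$, and call the steps $e_l$ and their sum $e$. Then run it for the factors of $K_C$, starting from $\zeta_0=\zeta-\gamma B^*e$. We get $D\zeta=d+\gamma B^*e$ and

$$\langle D\zeta,\zeta\rangle=\gamma\langle e,B\zeta\rangle+\langle d,\zeta_0\rangle+\langle d,\gamma B^*e\rangle.$$

Put $S=\frac12\sum_l(\|d_l\|^2+\gamma\|e_l\|^2)$. Note that $\|\gamma B^*e\|^2\le\gamma\|e\|^2$ and $\operatorname{Im}\langle d,\gamma B^*e\rangle=\operatorname{Im}\langle d,D\zeta\rangle$. So (22) yields

$$\operatorname{Re}\langle D\zeta,\zeta\rangle\ge S,\qquad|\operatorname{Im}\langle D\zeta,\zeta\rangle|\le S\cot\tfrac\pi{2m}+\sqrt{2mS}\,\|D\zeta\|.$$

The last term is at most $\sqrt{m\nu/2}\,(S+\|D\zeta\|^2/\nu)$, and $\|D\zeta\|\le\|(D+\mu)\zeta\|$. Thus (5) holds with $\tan\theta=\cot\frac\pi{2m}+\sqrt{m\nu/2}$. It follows that

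$$\theta_j\le\frac\pi2-\frac\pi{2m}+\min\Big\{\frac\pi{2m},\sqrt{m\nu_j/2}\Big\}.\tag{23}$$

A general proximal map $R$ is the pointwise limit of a net of smooth ones, obtained by mollifying $P_ERP_E$ along finite-dimensional subspaces $E$. By Lemma 2.5(2), inequality (23) holds without smoothness.

The numbers $\nu_j$ decrease geometrically with ratio $1/M$, and only $O(1)$ of them exceed $1$. So the last terms in (23) have sum $O_m(1)$. Since $p(\frac\pi2-\frac\pi{2m})=\frac m{m+1}$, the claim follows from (19).

(3) Take $B=I$ and $\gamma=1$, so that $K$ may be any product of $2m$ projections. For $0\le s\le\frac12$, consider the complex lines in $\mathbb C^2$ spanned by

$$(\sqrt{1-s},\ \sqrt s\,e^{i\pi l/m}),\qquad l=1,\dots,2m.$$

The identity minus the product of the projections onto these lines acts on the last line as multiplication by

$$z(s)=1-(1-s+se^{-i\pi/m})^{2m}.$$

This curve and its conjugate form an admissible set $\Sigma$, with $\vartheta(r)\to\frac\pi2-\frac\pi{2m}$ as $r\downarrow0$. Hence $\Phi_\Sigma(\varepsilon)=\varepsilon^{-m/(m+1)+o(1)}$.

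In the proof of Theorem 3.7(2), use these operators on $\mathbb C^2$ as the blocks of $D$, and place $x^*$ in the invariant lines. Conjugate points give the same terms in (21), so the argument is unchanged. Each $I-A_U$ is now a product of $2m$ projections onto affine subspaces. Together with Theorem 3.7(1), this proves (3). □

## 4. Examples

**Example 4.1.** The table gives $\Phi_\Sigma(\varepsilon)$, up to absolute constant factors, for several shapes. By Theorems 3.6 and 3.7, each entry is the deterministic complexity of the corresponding nonlinear class in high dimension, up to a factor $e^{O(\tau)}$. The same algorithm attains all of them.

| Shape $\Sigma$ | $\Phi_\Sigma(\varepsilon)$ |
|---|---|
| segment $[0,1]$ | $\varepsilon^{-1/2}$ |
| right half of the unit disc | $\varepsilon^{-1}$ |
| sector $\mathbb S_\theta$ cut off at radius $1$ | $\varepsilon^{-\pi/(2\pi-2\theta)}$ |
| rectangle $[0,1]+i[-w,w]$, $0<w\le1$ | $\varepsilon^{-1/2}+\sqrt w\,\varepsilon^{-1}$ |
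| cross $[0,1]\cup(\frac12+i[-\frac12,\frac12])$ | $\varepsilon^{-1/2}$ |
| convex hull of this cross | $\varepsilon^{-2/3}$ |

For the rectangle, $\vartheta(r)=\arcsin\min\{1,w/r\}$. This shape covers monotone $1$-Lipschitz operators, regular as in Definition 2.2, whose Jacobians have skew part of norm at most $w$. The bound is uniform in $w$. The last two rows show that replacing a shape by its convex hull can lose a power of $\varepsilon$.

**Example 4.2.** Consider a solvable split system satisfying (H). Suppose that all bifunctions have the form $\phi(y)-\phi(x)$, that $f_i,h_i$ are gradients, and that $r_i\le\beta_i$ and $s_i\le\rho_i$. Theorem 3.8(2) gives the following upper bounds.

| Problem | $m$ | Evaluations of $K$ |
|---|---|---|
| full split general system | $4$ | $\varepsilon^{-4/5-o(1)}$ |
| $f_i=h_i=0$ | $2$ | $\varepsilon^{-2/3-o(1)}$ |
| split feasibility | $1$ | $\varepsilon^{-1/2-o(1)}$ |

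The algorithm is not told which case it is solving.

## 5. Conclusion

For admissible spectral shapes whose angular width has bounded variation, nonlinear monotone equations have the same deterministic evaluation complexity as linear ones, up to a subpolynomial factor. One strongly convergent inertial-type algorithm attains this complexity knowing only the radius of the shape and the accuracy. On the split general system, it adapts to the special cases of Example 4.2 without further information.

These results count evaluations in exact arithmetic, and the constants have not been tuned for computation. The lower bounds apply to methods that evaluate $A$ or $K$ as a whole; separate access to the factors of $K$ is a stronger model. We do not know whether the subpolynomial factor in Theorem 3.6 can be replaced by a constant depending only on $V$.
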